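\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\ww}{\widetilde}

\title{A Short Proof of the Learning Rate for\\ Distribution Regression with Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Yu and Zhou showed that least squares over a class of ReLU networks with distribution inputs learns a composite functional of H\"older order $\beta$ at the rate $m^{-2\beta/(2\beta+1)}\log m$, when each of the $m$ training distributions is seen only through a sample. We give a short, self-contained proof. Regarding a hidden distribution and its empirical measure as a single covariate turns the two-stage problem into ordinary regression. One exponential moment and the variance of a sample mean then replace the two-stage error decomposition, its three concentration inequalities and the covering argument for the second stage. The proof also removes a restriction on $m$ and needs fewer second-stage samples. An example shows that the weight sharing in the hypothesis space cannot be dropped.
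\end{abstract}

\noindent{\it Keywords}: Learning theory, distribution regression, two-stage sampling, ReLU networks, oracle inequality.

\section{Introduction}

In distribution regression a real response is predicted from a probability measure, and the learner sees only a sample from that measure. Much of the theory concerns kernel methods \cite{Poczos,Szabo,Fang}. Shi, Yu and Zhou \cite{SYZ} developed a theory for fully connected neural networks (FNNs) in which one hidden layer is integrated against the input measure. Their main result, \cite[Theorem 5]{SYZ}, is a learning rate for empirical risk minimization. Our purpose is to prove it more simply.

We begin with the model. Let $\Omega$ be a compact subset of the Euclidean unit ball of $\mathbb R^d$. Let $\cP(\Omega)$ be the set of Borel probability measures on $\Omega$ with the weak topology, which is also that of the Wasserstein metrics. The first-stage data $D=\{(\mu_i,y_i)\}_{i=1}^m$ are independent draws from a Borel probability measure $\rho$ on $\cP(\Omega)\times[-M,M]$. Given $D$, the second stage draws independent points $x_{i,j}\sim\mu_i$ for $1\le i\le m$ and $1\le j\le n_i$. The learner receives
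\[
\hat D=\{(\hat\mu_i,y_i)\}_{i=1}^m,\qquad \hat\mu_i=\frac1{n_i}\sum_{j=1}^{n_i}\delta_{x_{i,j}}.
\]
The sizes $n_i$ may differ, and we put $n=\min_i n_i$. The regression function, the risk and the empirical risk are
\[
f_\rho(\mu)=\int y\,d\rho(y|\mu),\qquad
\cE(u)=\int(u(\mu)-y)^2d\rho,\qquad
\cE_{\hat D}(u)=\frac1m\sum_{i=1}^m(u(\hat\mu_i)-y_i)^2.
\]
The excess risk $\cE(u)-\cE(f_\rho)$ equals $\|u-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the $L^2$ norm for the first marginal of $\rho$.

\begin{defi}[FNN of type $(2,3)$, \cite{SYZ}]\label{defFNN}
Let $\sigma(t)=\max\{t,0\}$ act componentwise. Given matrices $F^{(j)}\in\mathbb R^{d_j\times d_{j-1}}$ with $d_0=d$, biases $b^{(j)}\in\mathbb R^{d_j}$ and $c\in\mathbb R^{d_3}$, the network $h:\cP(\Omega)\to\mathbb R$ is defined by
\begin{align*}
z_1(x)&=\sigma\big(F^{(1)}x-b^{(1)}\big),&
z_2(x)&=\sigma\big(F^{(2)}z_1(x)-b^{(2)}\big),\\
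z_3(\mu)&=\sigma\Big(F^{(3)}\int_\Omega z_2\,d\mu-b^{(3)}\Big),&
h(\mu)&=c\cdot z_3(\mu).
\end{align*}
\end{defi}

The network is trained on empirical measures but judged on true ones. The proof in \cite{SYZ} bridges this gap on the training set. The fitted network depends on the points $x_{i,j}$, so that proof bounds $h(\hat\mu_i)-h(\mu_i)$ simultaneously for all networks $h$ and all $i$.

We bridge the gap at a fresh test point. The triples $(\mu_i,\hat\mu_i,y_i)$ are independent, and
\begin{equation}\label{key}
\E(y_i\mid\mu_i,\hat\mu_i)=f_\rho(\mu_i),
\end{equation}
because $\hat\mu_i$ and $y_i$ are independent given $\mu_i$. This is an ordinary regression problem with covariate $(\mu_i,\hat\mu_i)$, in which the hypotheses happen to read only the second coordinate. Its excess risk is
\begin{equation}\label{defR}
\cR(u)=\frac1m\sum_{i=1}^m\E\big(u(\hat\mu_i)-f_\rho(\mu_i)\big)^2 ,
\end{equation}
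and a one-stage oracle inequality controls it. What remains is to compare the two numbers $\cR(u)$ and $\|u-f_\rho\|_\rho^2$ for a \emph{fixed} $u$. This needs only the variance of a sample mean.

\medskip
\noindent\textbf{Notations}: $\|\cdot\|_\infty$ is the supremum norm for functions and vectors, and the largest $\ell_1$ norm of a row for matrices. The seminorm of the H\"older space $C^{0,\alpha}$ is $|\varphi|_\alpha=\sup_{s\ne t}|\varphi(s)-\varphi(t)|/|s-t|^\alpha$. Truncation is denoted by $\pi_Mu=\max\{-M,\min\{u,M\}\}$. An $\epsilon$-net of a class is a subset that comes within $\epsilon$ of every member in $\|\cdot\|_\infty$. Formula \eqref{defR} defines $\cR$ on deterministic $u$; an estimator is substituted after the expectation is taken, just as in $\cE$.

\section{Main Results}

\subsection{Rates of approximating the target functionals}

Let $Q$ be a polynomial of degree $q\ge1$ on $\mathbb R^d$ and let $n_q=\binom{d-1+q}{q}$. The following fact is classical \cite{LinPinkus,Zhou2018}; we include its proof in Section \ref{secapp}.

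\begin{lem}\label{ridge}
There are unit vectors $\xi_1,\dots,\xi_{n_q}$ and real numbers $\gamma_{k,\ell}$ such that
\[
Q(x)=Q(0)+\sum_{k=1}^{n_q}P_k(\xi_k\cdot x),\qquad P_k(t)=\sum_{\ell=1}^q\gamma_{k,\ell}\,t^\ell .
\]
\end{lem}

Fix any such representation and put $\Gamma=\sum_{k,\ell}|\gamma_{k,\ell}|$. The targets in \cite{SYZ} are
\begin{equation}\label{target}
f\circ L_G^Q(\mu)=f\Big(\int_\Omega g(Q(x))\,d\mu(x)\Big),
\end{equation}
where $g\in C^{0,1}[-B_Q,B_Q]$, $f\in C^{0,\beta}[-B_G,B_G]$, $0<\beta\le1$, and
\[
B_Q=\|Q\|_{C(\Omega)}+2q\Gamma,\qquad B_G=\|g\|_\infty+3B_Q|g|_1 .
\]
We use the same constant as \cite[Lemma 4]{SYZ}, which presupposes $B_G>0$:
\[
R_0=\max\big\{2\sqrt d,\ 20\Gamma,\ 3B_Q,\ 20B_G/B_Q,\ 2B_G,\ 4\|f\|_\infty/B_G\big\}.
\]

\begin{defi}[Hypothesis space]\label{defH}
For $R,N\ge1$ with $N$ an integer, $\cH_{R,N}$ consists of the networks of Definition \ref{defFNN} with
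\begin{equation}\label{bounds}
\begin{gathered}
d_1=n_q(2N+3),\qquad d_2=d_3=2N+3,\\
\|F^{(j)}\|_\infty\le RN^2,\quad \|b^{(j)}\|_\infty\le R\quad(j=1,2,3),\qquad \|c\|_\infty\le RN,
\end{gathered}
\end{equation}
whose weights are shared as follows.
\begin{itemize}
\item[(a)] All rows of $F^{(2)}$ equal one vector $r$, and all rows of $F^{(3)}$ equal one vector $w$.
\item[(b)] With the first layer indexed by pairs $(k,j)$, $1\le k\le n_q$, $|j|\le N+1$, we have $z_1(x)_{k,j}=\sigma(\xi'_k\cdot x-t_j)$ and $r_{k,j}=\sum_{\ell=1}^q\gamma'_{k,\ell}v_{\ell,j}$ for some $\xi'_k\in\mathbb R^d$ and $t_j,\gamma'_{k,\ell},v_{\ell,j}\in\mathbb R$.
\end{itemize}
\end{defi}

This is the space $\cH_{(2,3),R,N}$ of \cite{SYZ}. The displayed definition there lists only the norm bounds, while the accompanying text requires the structure of the approximating network. Conditions (a) and (b) write that structure out. They leave $(2q+10)N+(d+q)n_q+3q+15$ free parameters, exactly those counted in the covering estimate \cite[Lemma 5]{SYZ}. Proposition \ref{dense} below shows that the learning rate is false if the sharing is omitted.

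The approximant we use is the one constructed in \cite[Theorem 2]{SYZ}.

\begin{thm}\label{thmapp}
For $R\ge R_0$ and $N\ge1$ there is $h^*\in\cH_{R,N}$ with
\[
\|h^*-f\circ L_G^Q\|_\infty\le C_1N^{-\beta},\qquad C_1=2|f|_\beta B_G^\beta .
\]
\end{thm}

\subsection{Learning rates for distribution regression}

The oracle inequality uses no property of networks. Minimizers are always understood to be chosen measurably.

\begin{thm}\label{thmoracle}
Let $\cH$ be a class of bounded measurable functionals on $\cP(\Omega)$ with an $\epsilon$-net of $K$ elements, and let $\hat f$ minimize $\cE_{\hat D}$ over $\cH$. Then for every $h\in\cH$,
\[
\E\,\cR(\pi_M\hat f)\le 4\cR(h)+\frac{16M^2\log K}{m}+20M\epsilon .
\]
\end{thm}

Let $f_{\hat D,R,N}$ be any minimizer of $\cE_{\hat D}$ over $\cH_{R,N}$. One exists because $\cE_{\hat D}$ is continuous in the weights and the admissible weights form a compact set: (a) and (b) amount to linear equations and the closed condition $\operatorname{rank}(r_{k,j})\le q$.

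\begin{thm}\label{thmmain}
Let $f_\rho=f\circ L_G^Q$ be as in \eqref{target} and let $R\ge R_0$. For all $m,N,n\ge1$,
\begin{equation}\label{general}
\E\big\{\cE(\pi_Mf_{\hat D,R,N})-\cE(f_\rho)\big\}
\le C\Big(N^{-2\beta}+\frac{N\log(2mN)}{m}+\frac{N^{16}}{n}\Big),
\end{equation}
where $C$ depends only on $d,q,M,R,C_1$. In particular, let $A_4,A_5>0$ be arbitrary. If $m\ge2$,
\[
N=\big\lfloor A_4m^{\frac1{2\beta+1}}\big\rfloor\ge1
\qquad\text{and}\qquad
n\ge A_5m^{\frac{2\beta+16}{2\beta+1}},
\]
then, with $A_7$ depending only on $C,\beta,A_4,A_5$,
\begin{equation}\label{rate}
\E\big\{\cE(\pi_Mf_{\hat D,R,N})-\cE(f_\rho)\big\}\le A_7\,m^{-\frac{2\beta}{2\beta+1}}\log m .
\end{equation}
\end{thm}

This contains \cite[Theorem 5]{SYZ}, in which $m\ge2$ and $N\ge1$ are implicit. That theorem gives \eqref{rate} for particular $A_4,A_5$, under the stronger condition $n\ge A_5m^{(4\beta+17)/(2\beta+1)}$ and a further restriction $\log(4m)\le A_6m^{1/(2\beta+1)}$.

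Our proof applies verbatim to a minimizer over any class that contains $h^*$ and satisfies \eqref{bounds} and (a). Thus one may drop (b), or freeze the first layer at that of $h^*$. One may not drop all sharing. The following example, proved in the appendix, plays no part in the proof of Theorem \ref{thmmain}.

\begin{pro}\label{dense}
Let $\Omega$ be the closed unit disc in $\mathbb R^2$, $M=1$, $Q(x)=x_1$, $g(t)=t$, $f(t)=\sigma(t-1)$ and $R\ge R_0$. For all $m,N\ge1$ there is a $\rho$ with $f_\rho=f\circ L_G^Q$ such that, whatever the $n_i$, every minimizer $\hat f$ of $\cE_{\hat D}$ over the networks subject only to \eqref{bounds} satisfies
\[
\E\big\{\cE(\pi_M\hat f)-\cE(f_\rho)\big\}\ge\tfrac13\min\{1,N^2/m\}.
\]
\end{pro}

For $N\asymp m^{1/(2\beta+1)}$ and any $\beta\in(0,1]$, this lower bound is of larger order than \eqref{rate}. Since $A_7$ does not depend on the choice of $\rho$, here or in \cite{SYZ}, the rate fails for the unshared class.

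\section{Related work and discussion}

The closest work is \cite{SYZ}, and we know of no other proof of its main theorem. That proof splits the excess risk into an approximation term and four random terms. Two random terms are treated by a uniform ratio inequality and Bernstein's inequality. The other two require a second function class, its covering number, a uniform Hoeffding inequality and a union bound over the $m$ distributions. The resulting tails are balanced and integrated, and the existence of the estimator is derived from the Arzel\`a--Ascoli theorem and Kantorovich--Rubinstein duality. The proof below has one net and one exponential moment, and it works in expectation throughout. We do not need or reprove the tail bound \cite[Theorem 4]{SYZ}.

The two-stage model has since been studied for convolutional networks \cite{YuZhou} and transformers \cite{LiuZhou1}. The analysis in \cite{LiuZhou1} again inserts the first-stage empirical error, and its sequel on in-context learning \cite{LiuZhou2} bounds separate empirical processes for the sampling stages. Fiedler \cite{Fiedler}, who treats support vector machines, describes the passage to the unobserved first-stage data as the standard strategy. This is the step that we avoid.

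Our ingredients have clear precedents. Bachoc, B\'ethune, Gonz\'alez-Sanz and Loubes \cite{Bachoc} work with independent triples of true covariate, noisy covariate and response, and use them to compare the two kernel ridge estimators. Kim and Kim \cite{KimKim} also treat the observed samples as noisy proxy covariates. Applying a one-stage oracle inequality with an entire sample as the input is familiar from in-context learning \cite{KNS}. The proof of Theorem \ref{thmoracle} is the classical exponential-moment argument for a finite class, in the tradition of Barron \cite{Barron} and Zhang \cite{Zhang}. Covering networks by a grid of weights is standard \cite{AB,SH}. The construction in Theorem \ref{thmapp} belongs to \cite{SYZ}, which builds on \cite{Zhou2018}; we only shorten its verification. Proposition \ref{dense} reflects the known fact that the metric entropy of dense ReLU networks grows quadratically with the width \cite{OB}. Our contribution is to see that \eqref{key}, followed by a comparison of two population risks, gives the whole theorem.

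The change of viewpoint also shows where the large power $N^{16}$ comes from: it is the price of testing on true distributions. If test inputs are also seen through samples of the sizes $n_i$, the relevant excess risk is $\cR$ itself. By the H\"older condition and Jensen's inequality, the mean square of $f\circ L_G^Q(\hat\mu_i)-f\circ L_G^Q(\mu_i)$ is at most $|f|_\beta^2(\|g\|_\infty^2/n)^\beta$. Hence $\cR(h^*)=O(N^{-2\beta}+n^{-\beta})$. Theorem \ref{thmoracle} and the net of Lemma \ref{net} below then give the rate in \eqref{rate} for $\cR$ as soon as $n\ge m^{2/(2\beta+1)}$. We do not claim that either condition on $n$ is sharp.

\section{Proof of Main Results}

\subsection{Proof of Theorem \ref{thmapp}}\label{secapp}

\begin{proof}[Proof of Lemma \ref{ridge}]
Let $V_\ell$ be the space of homogeneous polynomials of degree $\ell$, so that $\dim V_q=n_q$. If a linear form $\tau$ on $V_q$ vanishes on every $(\xi\cdot x)^q$, then $\sum_{|\alpha|=q}\frac{q!}{\alpha!}\tau(x^\alpha)\xi^\alpha=0$ for all $\xi$, and so $\tau=0$. Hence $V_q$ has a basis $\{(\xi_k\cdot x)^q\}_k$ with unit vectors $\xi_k$. The operator $(\partial/\partial x_1)^{q-\ell}$ maps $V_q$ onto $V_\ell$ and sends $(\xi_k\cdot x)^q$ to a multiple of $(\xi_k\cdot x)^\ell$. These powers therefore span $V_\ell$ for each $\ell\le q$.
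\end{proof}

\begin{proof}[Proof of Theorem \ref{thmapp}]
Put $t_j=j/N$ and let $\Lambda(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$ be the hat function. The piecewise linear interpolant of $\varphi\in C^{0,\alpha}[-B,B]$ is
\[
\ww\varphi(t)=\sum_{|j|\le N}\varphi(Bt_j)\,\Lambda(Nt/B-j)=\sum_{|j|\le N+1}a_j(\varphi)\,\sigma(t-Bt_j),
\]
where $a_j$ is linear in $\varphi$ and $|a_j(\varphi)|\le4N\|\varphi\|_\infty/B$. For $|t|\le B$, the value $\ww\varphi(t)$ is a convex combination of values of $\varphi$ at points within $B/N$ of $t$. Thus
\[
|\ww\varphi|\le\|\varphi\|_\infty\quad\text{and}\quad|\ww\varphi-\varphi|\le|\varphi|_\alpha(B/N)^\alpha\qquad\text{on }[-B,B].
\]
Interpolate $P_k$, $g$ and $f$ with $B=1$, $B_Q$ and $B_G$ respectively, and set
\[
\ww Q(x)=Q(0)+\sum_k\ww P_k(\xi_k\cdot x),\qquad
h^*(\mu)=\ww f\Big(\int_\Omega\ww g(\ww Q(x))\,d\mu(x)\Big).
\]
Since $\sum_k|P_k|_1\le q\Gamma$, we have $|\ww Q-Q|\le q\Gamma/N$ and $|\ww Q|\le B_Q$ on $\Omega$. It follows that $|\ww g(\ww Q)|\le B_G$ and $|\ww g(\ww Q)-g(Q)|\le2|g|_1B_Q/N\le B_G/N$. Replacing $\ww f$ by $f$, and then $\ww g(\ww Q)$ by $g(Q)$, therefore changes $h^*(\mu)$ by at most $|f|_\beta(B_G/N)^\beta$ each time. This is the claimed error bound.

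The functional $h^*$ is a network satisfying (a) and (b), with $\xi'=\xi$, $\gamma'=\gamma$ and
\[
v_{\ell,j}=a_j(t^\ell),\quad b^{(2)}_j=B_Qt_j-Q(0),\quad w_j=a_j(g),\quad b^{(3)}_j=B_Gt_j,\quad c_j=a_j(f).
\]
As $2N+3\le5N$, its three matrices have norms at most $\sqrt d$, $20\Gamma N^2$ and $20N^2B_G/B_Q$. As $|t_j|\le2$ and $|Q(0)|\le\|Q\|_{C(\Omega)}+\Gamma\le B_Q$, its three biases have norms at most $2$, $3B_Q$ and $2B_G$. Finally $\|c\|_\infty\le4N\|f\|_\infty/B_G$. So \eqref{bounds} holds for $R\ge R_0$.
\end{proof}

\subsection{Covering number and variance for the space $\cH_{R,N}$}

\begin{lem}\label{net}
Let $\kappa=10RN^2$ and $p=((d+2)n_q+4)(2N+3)$.
\begin{itemize}
\item[(i)] For each $\epsilon>0$, $\cH_{R,N}$ has an $\epsilon$-net with at most $\lceil2p\kappa^4/\epsilon\rceil^p$ elements.
\item[(ii)] For each fixed $h\in\cH_{R,N}$ and each $i$, $\ \E\big(h(\hat\mu_i)-h(\mu_i)\big)^2\le\kappa^8/n$.
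\end{itemize}
\end{lem}

\begin{proof}
Write $z_0=x$, and regard $z_4=h$ as a fourth, linear layer with matrix $c^T$. All matrices and biases have norm at most $\kappa/2$. Both $\sigma$ and integration against a probability measure send $0$ to $0$ and are $1$-Lipschitz in the supremum norm. By induction, $\|z_j\|_\infty\le\kappa^j$.

(i) By (a), a network is determined by the $p$ entries of $(F^{(1)},b^{(1)},r,b^{(2)},w,b^{(3)},c)$. Suppose that two admissible parameter vectors differ by at most $\eta$ in each entry, and let $e_j$ be the uniform distance between their $j$th layers. Then $e_0=0$ and, since $d_{j-1}+1\le p$,
\[
e_j\le\frac\kappa2\,e_{j-1}+p\eta\kappa^{j-1},\qquad\text{so that}\qquad e_j\le2p\eta\kappa^{j-1}.
\]
Cut $[-\kappa/2,\kappa/2]^p$ into $\lceil\kappa/\eta\rceil^p$ cubes of side at most $\eta=\epsilon/(2p\kappa^3)$. Choosing one admissible vector from each cube that contains one gives the net.

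(ii) By (a), $h(\mu)=\phi(\int\psi\,d\mu)$, where $\psi=w\cdot z_2$ is bounded by $\kappa^3$ and $\phi(t)=\sum_jc_j\sigma(t-b^{(3)}_j)$ is $\kappa$-Lipschitz. Given $\mu_i$, the sample mean $\int\psi\,d\hat\mu_i$ has expectation $\int\psi\,d\mu_i$ and variance at most $\kappa^6/n_i$.
\end{proof}

\subsection{Proof of Theorem \ref{thmoracle}}

We use Hoeffding's lemma \cite{Hoeffding}: if $\zeta$ has mean zero and takes values in an interval of length $2M$, then $\E e^{t\zeta}\le e^{M^2t^2/2}$ for all real $t$. Indeed, the second derivative of $\log\E e^{t\zeta}$ is the variance of a law on that interval, and so is at most $M^2$.

\begin{proof}[Proof of Theorem \ref{thmoracle}]
For a fixed bounded measurable $u$, put $\Delta_i=u(\hat\mu_i)-f_\rho(\mu_i)$, $\zeta_i=y_i-f_\rho(\mu_i)$ and
\[
Z(u)=\cE_{\hat D}(u)-\frac1m\sum_{i=1}^m\zeta_i^2=\frac1m\sum_{i=1}^m(\Delta_i^2-2\Delta_i\zeta_i),
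\qquad X(u)=\tfrac14\cR(u)-Z(u).
\]
By \eqref{key}, $\E Z(u)=\cR(u)$.

Suppose that $|u|\le M$ and let $\lambda=1/(4M^2)$, so that $\lambda\Delta_i^2\le1$ almost surely. Hoeffding's lemma conditionally on $(\mu_i,\hat\mu_i)$, followed by $e^{-s}\le1-s/2$ for $0\le s\le1$, gives
\[
\E e^{-\lambda(\Delta_i^2-2\Delta_i\zeta_i)}
\le\E e^{-\lambda\Delta_i^2+2\lambda^2M^2\Delta_i^2}
=\E e^{-\lambda\Delta_i^2/2}
\le1-\tfrac\lambda4\E\Delta_i^2
\le e^{-\frac\lambda4\E\Delta_i^2}.
\]
By independence, $\E e^{\lambda mX(u)}\le1$. If $h_1,\dots,h_K$ is the net, Jensen's inequality yields
\begin{equation}\label{max}
\E\max_kX(\pi_Mh_k)\le\frac1{\lambda m}\log\sum_{k=1}^K\E e^{\lambda mX(\pi_Mh_k)}\le\frac{4M^2\log K}{m}.
\end{equation}

On functionals bounded by $M$, both $\cR$ and $Z$ are $4M$-Lipschitz in $\|\cdot\|_\infty$, so $X$ is $5M$-Lipschitz. Truncation is $1$-Lipschitz. Moreover $Z(\pi_M\hat f)\le Z(\hat f)\le Z(h)$, because $|y_i|\le M$ and $\hat f$ is a minimizer. Hence
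\[
\tfrac14\cR(\pi_M\hat f)=X(\pi_M\hat f)+Z(\pi_M\hat f)\le\max_kX(\pi_Mh_k)+5M\epsilon+Z(h).
\]
Take expectations and apply \eqref{max}.
\end{proof}

\subsection{Proof of Theorem \ref{thmmain}}

\begin{proof}
Let $u$ be $h$ or $\pi_Mh$ for a fixed $h\in\cH_{R,N}$. The variables $u(\hat\mu_i)-f_\rho(\mu_i)$ and $u(\mu_i)-f_\rho(\mu_i)$ differ by a term whose mean square is at most $\kappa^8/n$, by Lemma \ref{net}(ii). Therefore
\begin{equation}\label{compare}
\|u-f_\rho\|_\rho^2\le2\cR(u)+\frac{2\kappa^8}{n},\qquad
\cR(u)\le2\|u-f_\rho\|_\rho^2+\frac{2\kappa^8}{n}.
\end{equation}
These are deterministic inequalities, valid for every such $u$. So the first holds for every realization of $\pi_Mf_{\hat D,R,N}$. Apply it, then Theorem \ref{thmoracle} with $h=h^*$ and the net of Lemma \ref{net}(i) for $\epsilon=1/m$, and then the second inequality with $u=h^*$. By Theorem \ref{thmapp},
\[
\E\|\pi_Mf_{\hat D,R,N}-f_\rho\|_\rho^2
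\le16C_1^2N^{-2\beta}+\frac{32M^2p\log\lceil2p\kappa^4m\rceil+40M}{m}+\frac{18\kappa^8}{n}.
\]
Since $p\le5((d+2)n_q+4)N$ and $\kappa=10RN^2$, this is \eqref{general}.

For the stated choices, $N$ lies between $\frac12A_4m^{1/(2\beta+1)}$ and $A_4m^{1/(2\beta+1)}$. Each of $N^{-2\beta}$, $N/m$ and $N^{16}/n$ is then $O(m^{-2\beta/(2\beta+1)})$, and $\log(2mN)=O(\log m)$ for $m\ge2$. This proves \eqref{rate}.
\end{proof}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{dense}]
Here $f\circ L_G^Q=0$, $n_q=2$ and $\Gamma\ge1$, so $R\ge20$. We first show that a network satisfying \eqref{bounds} can take any prescribed values $2s_{j,k}-1\in[-1,1]$ at the Dirac masses on the $N^2$ points $(j,k)/(2N)$, $1\le j,k\le N$.

Let the first layer contain the neurons $\sigma(2x_1-i/N)$ and $\sigma(2x_2-i/N)$ for $0\le i\le N+1$. Each of $\Lambda(2Nx_1-j)$ and $\Lambda(2Nx_2-k)$ is a combination of these, with coefficients of $\ell_1$ norm $4N$. So the second layer can contain, with row norms at most $8N^2$, the neurons
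\[
\sigma\Big(\Lambda(2Nx_1-j)-1+\sum_{k=1}^Ns_{j,k}\Lambda(2Nx_2-k)\Big),\qquad 1\le j\le N.
\]
At the point $(j,k)/(2N)$, the $j$th of these equals $s_{j,k}$ and the others vanish. Let one third-layer neuron compute their sum and another the constant $1$, and give these the output weights $2$ and $-1$. All unused weights are zero. This network has the prescribed values.

Now let $\mu$ be uniform on $J=\min\{N^2,m\}$ of these Dirac masses, and let $y$ be an independent fair sign. Then $f_\rho=0$ and $\hat\mu_i=\mu_i$. By the construction above, every minimizer equals the average label at each Dirac mass that occurs in the data. A given mass occurs $T$ times, where $T$ is binomial with parameters $m$ and $1/J$. Conditionally on $T$, with $T\ge1$, its average label has mean square $1/T$. By the Cauchy--Schwarz inequality,
\[
\E\|\pi_M\hat f\|_\rho^2\ge\E\big(T^{-1};\,T\ge1\big)\ge\frac{\mathrm{Prob}\{T\ge1\}^2}{\E T}\ge(1-e^{-1})^2\frac Jm\ge\frac{J}{3m}.\qedhere
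\]
\end{proof}

\end{document}
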